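# Acceleration of modified barrier methods under a fixed penalty parameter (upper and lower bounds)

Claude

*Autonomous unpublished manuscript*

The modified barrier function (MBF) method solves a convex program by a sequence of unconstrained minimizations, in which the penalty parameter $k$ may stay fixed and only the Lagrange multipliers change. Without nondegeneracy assumptions, its dual error after $s$ minimizations is of order $1/(ks)$ in the worst case. We ask how much can be gained by choosing the multipliers differently, with the same function and the same $k$.

We give an explicit rule for the modified Frisch, modified Carroll and exponential functions. If the minimizations are exact and the optimal multipliers of the $m$ constraints do not exceed a given number $B$, its dual error is at most $20mB/(ks^2)$. By doubling $B$, one finds a point with objective excess and total constraint violation at most $\varepsilon$ in $O(\varepsilon^{-1/2})$ minimizations, with no prior bound on the multipliers.

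If only the $p$-th power mean of the optimal multipliers is bounded, by $R$, where $1<p\le\infty$, the best worst-case dual error of a deterministic rule has the exact order $mR\,k^{-1}s^{-2+1/p}$ in the range $s\ge3$, $m\ge2^{11}s^2$. For $p=1$ the same holds up to a logarithmic factor.

*Key words:* Modified barrier functions, nonlinear rescaling, multipliers method, acceleration, complexity bounds.

## Introduction

Polyak [13] introduced the MBF's so that a barrier method could converge without sending the penalty parameter $k$ to infinity. For the modified Frisch function, his method minimizes the MBF in the primal variables and then divides each multiplier by $kf_i(x)+1$. Under the second order optimality conditions it converges linearly, with a ratio of order $k^{-1}$. Since a large $k$ spoils the conditioning, he also looked for ways to gain speed with $k$ unchanged. His answer [13, Section 9] uses gradient and Newton steps on the dual function. It is local and requires nondegeneracy.

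We consider the global question behind that section. Suppose that we can minimize the MBF for one value of $k$ and for any positive multipliers. How well can a convex program be solved with $s$ such minimizations, and which multipliers should be used?

Convergence of the usual rule without nondegeneracy is studied in [9, 14, 15], and for the exponential function in [17]. The general estimate of its dual error has order $1/(ks)$. For the quadratic augmented Lagrangian, Güler's method [7] improves $1/s$ to $1/s^2$.

The MBF method, however, is governed by the Kullback–Leibler divergence, and there the known accelerations need something more.

- The interior gradient methods of [2, 16] require a Lipschitz gradient, which the MBF dual function lacks in general.
- The accelerated Bregman gradient and multiplier methods of [8, 18] rest on a triangle scaling inequality. For the Kullback–Leibler divergence it guarantees only the order $1/s$; faster rates are certified in [8] a posteriori.
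- The contracting proximal methods of [4] change the subproblem.

There are also negative results for gradient methods. They cannot be accelerated for functions that are smooth relative to a general kernel [5], nor, in high dimension, relative to the entropy on the simplex [1].

We show that acceleration is nevertheless possible, and we determine what it depends on. In our basic estimate, a box that contains the optimal multipliers plays the part that the distance to the solution plays in Euclidean methods. The box may reach the boundary of the orthant, where the divergence is singular. A term of order $1/s$ remains only for multipliers that exceed their upper bounds. We know of no earlier a priori $O(s^{-2})$ estimate for these three functions with fixed $k$ on general convex programs.

A matching lower bound shows that the exponents between 1 and 2 all occur. For instance, a Euclidean bound on the multipliers leads to the exponent $3/2$.

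The frame of the upper bound is the estimate sequence technique [12], in the form used in [2, 16]. As in [6], each coordinate has its own regularizer. The new points are the choice of this regularizer, which depends on the accumulated multiplier, and the estimate of the cost of changing it. The lower bound uses a resisting oracle [11]. Its case $p=1$ is a counterpart of [1] for MBF minimizations.

## 1. Statement of the problem and assumptions

Let $f_0$ and $-f_1,\dots,-f_m$ be convex $C^1$ functions on a finite-dimensional space, and let $f=(f_1,\dots,f_m)$. We consider the problem

$$f^*=\min\{f_0(x)\mid f_i(x)\ge0,\ i=1,\dots,m\}.\tag{1}$$

Throughout, its solution set is assumed nonempty and bounded, and the Slater condition is assumed to hold. Put

$$L(x,u)=f_0(x)-\sum_i u_if_i(x),\qquad d(u)=\inf_xL(x,u).$$

There is an optimal multiplier $u^*\ge0$, for which $d(u^*)=f^*$. It need not be unique.

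For $k>0$ and $u>0$ let

$$F(x,u,k)=f_0(x)-k^{-1}\sum_iu_i\psi(kf_i(x)),\qquad \varphi_k(u)=\min_xF(x,u,k),$$

where $\psi$ is one of the functions

$$\ln(1+t),\qquad \frac t{1+t},\qquad 1-e^{-t}.\tag{2}$$

The first two are set to $-\infty$ for $t\le-1$. They give the modified Frisch and Carroll functions of [13]. Each function in (2) is increasing and concave, has $\psi(0)=0$ and $\psi'(0)=1$, and satisfies on its domain:

(P1) $-\psi''(t)\ge\psi'(t)^2$ for $t\ge0$, i.e., $e^{\psi}$ is concave on $[0,\infty)$.

(P2) $-\psi''(t)\ge e^{-t}$ for $t\le0$.

(P3) $\psi'(t-\frac12)\le4\psi'(t)$ for $t\ge0$.

Under our assumptions $F(\cdot,u,k)$ has no direction of recession, so it has a minimizer $\hat x=\hat x(u,k)$. Any minimizer may be used. Put

$$\hat u_i=u_i\psi'(kf_i(\hat x)).$$

The usual rule replaces $u$ by $\hat u$. The point $\hat x$ minimizes $L(\cdot,\hat u)$, and $\psi(t)\ge t\psi'(t)$. Hence

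$$\varphi_k(u)\le L(\hat x,\hat u)=d(\hat u)\le f^*.\tag{3}$$

For $v\ge0$ and $u>0$ we write

$$K(v,u)=\sum_i\Big(v_i\ln\frac{v_i}{u_i}-v_i+u_i\Big).$$

We write $K_+(v,u)$ for the same sum taken only over the indices with $v_i>u_i$. The same symbols are used for scalars, for which

$$v\xi-K(v,u)\le u(e^\xi-1)\quad\forall\xi\in\mathbb R,\qquad K(v,u)\le(v-u)^2/u.\tag{4}$$

Maxima of vectors are taken componentwise, and $\mathbf 1=(1,\dots,1)$.

**Example.** Fix $s$, and let $f_0(x)=x^2$ and $f_i\equiv1/(ks)$, so that $u^*=0$. Apply the usual rule with $\psi(t)=\ln(1+t)$ and $u^0=B\mathbf 1$. After $s$ steps,

$$f^*-\varphi_k(u^s)=k^{-1}mB(1+1/s)^{-s}\ln(1+1/s)\ge\frac{mB}{4ks}.$$

Thus starting above $u^*$ does not by itself improve the worst-case order $1/s$.

## 2. Accelerated modified barrier method

We first record the one property of the dual function $\varphi_k$ that the method needs.

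**Lemma 1.** *Let $0<\tau\le1$, $w>0$ and $z,z'\ge0$. Put*

$$u=(1-\tau)w+\tau z,\qquad y=(1-\tau)w+\tau z',$$

*and suppose that $u>0$. Then, for $\hat x=\hat x(u,k)$ and the corresponding $\hat u$,*

$$\varphi_k(\max\{y,\hat u\})\ge(1-\tau)\varphi_k(w)+\tau L(\hat x,z')-k^{-1}K(y,u).\tag{5}$$

**Proof.** Multiplying $f_0,\dots,f_m$ by $k$, we may assume $k=1$. Put $v=\max\{y,\hat u\}$. For every $x$,

$$F(x,v,1)=L(x,\hat u)-\sum_i\big[v_i\psi(f_i(x))-\hat u_if_i(x)\big].$$

Since $\psi(t)\le t$, the number $v_i\psi(t)-\hat u_it$ is nonpositive if $t\le0$ or if $v_i=\hat u_i$. Therefore

$$\varphi_1(v)\ge L(\hat x,\hat u)-\sum_i\sup_{t\ge0}\big[y_i\psi(t)-\hat u_it\big].$$

Also $\varphi_1(w)\le F(\hat x,w,1)$. Fix a coordinate, omit its index, and put $g=f_i(\hat x)$ and $\omega=(1-\tau)w_i$. Then $\hat u=u\psi'(g)$ and $0\le\omega\le\min\{u,y\}$. It suffices to show that

$$y\psi(t)-u\psi'(g)(t-g)\le yg+\omega(\psi(g)-g)+K(y,u)\qquad\forall t\ge0.\tag{6}$$

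As $\psi(g)-g\le0$, we may replace $\omega$ by either $y$ or $u$.

Let $g\ge0$. By (4) and (P1),

$$y(\psi(t)-\psi(g))-K(y,u)\le u\big(e^{\psi(t)-\psi(g)}-1\big)\le u\psi'(g)(t-g).$$

This is (6) with $\omega=y$.

Let $g<0$. By (P2) we have $\psi'(g)\ge e^{-g}$ and

$$\psi(g)-g\psi'(g)=\int_g^0\theta\psi''(\theta)\,d\theta\ge\int_g^0|\theta|e^{-\theta}\,d\theta\ge\int_g^0(e^{-\theta}-1)\,d\theta=e^{-g}-1+g.$$

By (P1), $e^{\psi(t)}\le1+t$. Using (4) again, we obtain

$$y(\psi(t)-g)-K(y,u)\le u\big((1+t)e^{-g}-1\big)\le u\big(\psi'(g)(t-g)+\psi(g)-g\big).$$

This is (6) with $\omega=u$. □

Now we describe the method. Its input is a pair of vectors $0\le l\le b$ with $b>0$, which serve as lower and upper estimates of $u^*$. One can always take $l=0$. Put

$$a_t=t^2,\qquad A_t=a_1+\dots+a_t,\qquad A_0=0.$$

Start with $W^0=S^0=0\in\mathbb R^m$ and $z^0=b$. For $t=1,2,\dots$ perform the following operations.

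*Step 1.* Set $u^t=(W^{t-1}+a_tz^{t-1})/A_t$.

*Step 2.* Find $x^t=\hat x(u^t,k)$ and the corresponding $\hat u^t$. Set $S^t=S^{t-1}+a_tkf(x^t)$.

*Step 3.* For $i=1,\dots,m$ set

$$z_i^t=\begin{cases}b_i\exp(-S_i^t/a_{t+1}),&\text{if }S_i^t\le0,\\[2mm]\max\Big\{l_i,\ \dfrac{a_{t+1}^2b_i-W_i^{t-1}S_i^t}{a_{t+1}^2+a_tS_i^t}\Big\},&\text{if }S_i^t>0.\end{cases}$$

*Step 4.* Set $V^t=W^{t-1}+a_tz^t$ and $W^t=\max\{V^t,A_t\hat u^t\}$.

The approximations after $s$ iterations are

$$\bar x^s=A_s^{-1}\sum_{t=1}^sa_tx^t,\qquad w^s=W^s/A_s.$$

We have $u^1=b$, $V^1=z^1>0$ and $V^t\le W^t\le V^{t+1}$. So all $u^t$ and $w^t$ are positive, and the method is well defined. An iteration consists of one MBF minimization and $O(m)$ further operations.

## 3. Basic estimate

**Theorem 1.** *Let $\Delta=\sum_i(b_i-l_i)^2/b_i$. For every $k>0$, every $s\ge1$ and every vector $v\ge l$,*

$$L(\bar x^s,v)-\varphi_k(w^s)\le\frac{20\,\Delta}{ks^2}+\frac{4\,K_+(v,b)}{ks}.\tag{7}$$

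*In particular, if $l\le u^*\le b$, then*

$$f^*-\varphi_k(w^s)\le\frac{20\,\Delta}{ks^2}\le\frac{80}{ks^2}\sum_i\big(\sqrt{b_i}-\sqrt{l_i}\big)^2.\tag{8}$$

**Proof.** Put $\phi=-k\varphi_k$ and $h_t(v)=-kL(x^t,v)$. The function $h_t$ is affine with gradient $kf(x^t)$.

Apply Lemma 1 with $\tau=a_t/A_t$, $w=w^{t-1}$, $z=z^{t-1}$ and $z'=z^t$, where $w^0>0$ is arbitrary. Since $K$ is homogeneous of degree one,

$$A_t\phi(w^t)\le A_{t-1}\phi(w^{t-1})+a_th_t(z^t)+K(W^{t-1}+a_tz^t,\ W^{t-1}+a_tz^{t-1}).\tag{9}$$

(a) *The regularizers.* For a scalar $\zeta\ge l_i$ define

$$\pi_i(\zeta)=(b_i-l_i)^2-(b_i-\zeta)_+^2,\qquad\beta_i=(b_i-l_i)^2/b_i.$$

Then

$$0\le\pi_i(\zeta)\le2\beta_i\zeta.\tag{10}$$

This is clear for $\zeta\ge b_i$. For $\zeta\le b_i$ it follows from

$$\pi_i(\zeta)\le2(b_i-l_i)(\zeta-l_i),\qquad \zeta-l_i\le\zeta(b_i-l_i)/b_i.$$

Put $\rho_{0i}(\zeta)=K(\zeta,b_i)$ and, for $t\ge1$,

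$$\rho_{ti}(\zeta)=a_{t+1}K_+(\zeta,b_i)-\frac{a_{t+1}^2}{2V_i^t}\,\pi_i(\zeta).$$

For $t\ge0$ define

$$\Psi_t(v)=\sum_{j=1}^ta_jh_j(v)+\sum_i\rho_{ti}(v_i).$$

For $t\ge1$ the function $\rho_{ti}$ is convex and $C^1$, and

$$\frac{\partial\Psi_t}{\partial v_i}=\begin{cases}S_i^t+a_{t+1}\ln(v_i/b_i),&\text{if }v_i\ge b_i,\\ S_i^t-a_{t+1}^2(b_i-v_i)/V_i^t,&\text{if }v_i\le b_i.\end{cases}$$

If $S_i^t\le0$, this derivative vanishes at $z_i^t$. If $S_i^t>0$, Steps 3 and 4 give

$$z_i^t=\max\{l_i,\ b_i-V_i^tS_i^t/a_{t+1}^2\}.$$

Hence $z^t$ minimizes $\Psi_t$ over $v\ge l$.

Since $V^t\le W^t$, on both sides of $b_i$ we have

$$\rho_{ti}''(\zeta)\ge\frac{a_{t+1}^2}{W_i^t+a_{t+1}\zeta}.$$

The right side is the second derivative of $(W_i^t+a_{t+1}\zeta)\ln(W_i^t+a_{t+1}\zeta)$. Integrating twice from $z_i^t$ and using the optimality of $z^t$, we get

$$\Psi_t(v)\ge\Psi_t(z^t)+K(W^t+a_{t+1}v,\ W^t+a_{t+1}z^t)\qquad\forall v\ge l.\tag{11}$$

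For $t=0$ this holds with equality.

Put $G_t=A_t\phi(w^t)-\Psi_t(z^t)$, so that $G_0=0$. Combine (9) with (11), taken for the index $t-1$ and $v=z^t$. The result is

$$G_t-G_{t-1}\le\sum_ic_{ti},\qquad c_{ti}=\rho_{t-1,i}(z_i^t)-\rho_{ti}(z_i^t).\tag{12}$$

(b) *The cost of changing the regularizers.* Let $t\ge2$. As $a_{t+1}\ge a_t$,

$$c_{ti}\le\tfrac12\pi_i(z_i^t)\Big(\frac{a_{t+1}^2}{V_i^t}-\frac{a_t^2}{V_i^{t-1}}\Big).$$

If the bracket is nonpositive, then $c_{ti}\le0$. Otherwise we use (10) and $a_tz_i^t\le V_i^t-V_i^{t-1}$. With $r=V_i^t/V_i^{t-1}$, they give

$$c_{ti}\le\frac{\beta_i}{a_t}\big(V_i^t-V_i^{t-1}\big)\Big(\frac{a_{t+1}^2}{V_i^t}-\frac{a_t^2}{V_i^{t-1}}\Big)=\frac{\beta_i}{a_t}\Big(a_{t+1}^2+a_t^2-\frac{a_{t+1}^2}r-a_t^2r\Big).$$

By the inequality between the arithmetic and geometric means, in both cases

$$c_{ti}\le\beta_i\frac{(a_{t+1}-a_t)^2}{a_t}=\beta_i\Big(2+\frac1t\Big)^2\le\frac{25}4\beta_i.\tag{13}$$

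Let $t=1$. Then $V^1=z^1$, $a_2=4$ and

$$c_{1i}=K(z_i^1,b_i)-4K_+(z_i^1,b_i)+8\pi_i(z_i^1)/z_i^1.$$

The first two terms together are nonpositive if $z_i^1\ge b_i$, and are at most $\beta_i$ otherwise, by (4). The last term is at most $16\beta_i$, by (10). So $c_{1i}\le17\beta_i$.

(c) *Summation.* From (12) and (b), $G_s\le(17+\frac{25}4(s-1))\Delta$. For $v\ge l$, the inequality $\pi_i\ge0$ and the convexity of $L(\cdot,v)$ give

$$\Psi_s(z^s)\le\Psi_s(v)\le-kA_sL(\bar x^s,v)+a_{s+1}K_+(v,b).$$

Finally, $A_s=s(s+1)(2s+1)/6$, and for all $s\ge1$

$$\frac{17+\frac{25}4(s-1)}{A_s}\le\frac{20}{s^2},\qquad\frac{a_{s+1}}{A_s}\le\frac4s.$$

This proves (7). For (8), take $v=u^*$ and use $L(\bar x^s,u^*)\ge f^*$ and $b_i-l_i\le2\sqrt{b_i}\,(\sqrt{b_i}-\sqrt{l_i})$. □

**Remark 1.** The bound (13) does not depend on how small $V_i^t$ is. When a multiplier tends to zero, its regularizer has to become stiffer, and the cost of this is proportional to $z_i^t$. But a large $z_i^t$ increases $V_i^t$, and then no stiffening is needed.

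## 4. Primal estimates and restarts

Let $\delta_i=\max\{0,-f_i(\bar x^s)\}$ be the violation of the $i$-th constraint.

**Assertion 1.** *Let $l=0$ and $b=B\mathbf 1$.*

(i) *For every $B>0$ we have $f_0(\bar x^s)-f^*\le20mB/(ks^2)$.*

(ii) *If $B\ge2\max_iu_i^*$, then*

$$\sum_i\big(e^{ks\delta_i/4}-1\big)\le\frac{10m}s.$$

*In particular,*

$$\sum_i\delta_i\le\frac{40m}{ks^2},\qquad\max_i\delta_i\le\frac4{ks}\ln\Big(1+\frac{10m}s\Big).$$

**Proof.** (i) Take $v=0$ in (7) and use (3).

(ii) Put $\xi_i=ks\delta_i/4$. Take $v_i=Be^{\xi_i}$ if $\delta_i>0$, and $v_i=u_i^*$ otherwise. Then

$$L(\bar x^s,v)\ge f^*+\sum_i(v_i-u_i^*)\delta_i,\qquad K_+(v,b)=B\sum_i(\xi_ie^{\xi_i}-e^{\xi_i}+1).$$

Substitute these in (7), and use $u_i^*\le B/2$ and $\varphi_k(w^s)\le f^*$. We obtain

$$\sum_i(e^{\xi_i}-1-\xi_i/2)\le5m/s.$$

It remains to note that $\xi_i\le e^{\xi_i}-1$. □

The violation can be computed, so a bound on $u^*$ need not be known in advance.

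**Assertion 2.** *Let $\varepsilon>0$. For $j=0,1,\dots$ run the method with $l=0$ and $b=2^j\mathbf 1$ for $\lceil(40m2^j/(k\varepsilon))^{1/2}\rceil$ iterations. Stop after the first run that ends with $\sum_i\delta_i\le\varepsilon$. The resulting point $\bar x$ satisfies $f_0(\bar x)\le f^*+\varepsilon$. The total number of minimizations is at most*

$$44\sqrt{\frac{mR}{k\varepsilon}}+\log_2R+3,\qquad R=\max\{1,u_1^*,\dots,u_m^*\}.$$

**Proof.** The objective estimate holds after every run, by Assertion 1(i). By Assertion 1(ii), the process stops no later than the run with $2R\le2^j<4R$. Summing the lengths of the runs gives the bound. □

The lower estimate $l$ lets us turn (8) into a linear rate. Fix $\varepsilon_0>0$, and suppose that for some $\mu>0$

$$f^*-d(u)\ge\mu\max_i\big(\sqrt{u_i}-\sqrt{u_i^*}\big)^2\quad\text{whenever }u\ge0,\ f^*-d(u)\le\varepsilon_0.\tag{14}$$

This condition does not involve $k$.

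**Assertion 3.** (i) *Suppose that (14) holds and that $\mu$ is known. Given $0<\varepsilon\le\varepsilon_0$ and $u\ge0$ with $f^*-d(u)\le\varepsilon$, one can find $u'$ with $f^*-d(u')\le\varepsilon/2$ by*

$$\big\lceil26\sqrt{m/(k\mu)}\,\big\rceil+1$$

*minimizations.*

(ii) *Condition (14) holds for some $\mu>0$ if the data are $C^2$ and, at a solution $x^*$, the active constraints have linearly independent gradients and positive multipliers.*

**Proof.** (i) Put $r=\sqrt{\varepsilon/\mu}$, $l_i=(\sqrt{u_i}-r)_+^2$ and $b_i=(\sqrt{u_i}+r)^2$. By (14), $l\le u^*\le b$. By (8),

$$f^*-\varphi_k(w^s)\le\frac{320m\varepsilon}{k\mu s^2}\le\frac\varepsilon2\quad\text{for }s\ge26\sqrt{m/(k\mu)}.$$

One more minimization, with the multiplier $w^s$, gives $u'$ by (3).

(ii) By the Slater condition, the vectors $u$ in (14) form a bounded set. A short gradient step from $x^*$ therefore gives a constant $c>0$ such that, for all these $u$,

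$$f^*-d(u)\ge\sum_iu_if_i(x^*)+c\|L_x'(x^*,u)\|^2.$$

Denote the left side by $\eta$. For the passive constraints it follows that $u_i=O(\eta)$. Linear independence then gives $u_i-u_i^*=O(\sqrt\eta)$ for the active ones. Their optimal multipliers are positive, so $\sqrt{u_i}-\sqrt{u_i^*}=O(\sqrt\eta)$ for all $i$. □

Under the usual rule, the multiplier of a passive constraint with slack $\sigma$ at the limit point decreases with the limiting ratio $\psi'(k\sigma)$. For small $k$, halving it takes a number of steps of order $k^{-1}$. Assertion 3 halves the error bound in $O(k^{-1/2})$ steps.

## 5. Complexity of multiplier rules

A *multiplier rule* is any deterministic procedure of the following kind. It knows $m$, $k$, $\psi$, $s$ and the whole function $f_0$. For $t=1,\dots,s$ it selects a vector $u^t>0$. It then receives a minimizer $x^t=\hat x(u^t,k)$ and the germs of $f_1,\dots,f_m$ at $x^t$. At the end it returns a vector $u^{s+1}>0$.

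A rule may thus use all derivatives of the constraints at the computed points, and its own computations are unrestricted. The usual rule and the method of Section 2 are multiplier rules. So are gradient and Newton methods for $\varphi_k$ that keep the multipliers positive.

Put

$$|u|_p=\Big(m^{-1}\sum_iu_i^p\Big)^{1/p},\qquad |u|_\infty=\max_iu_i.$$

Let $\mathcal P_p(R)$ be the class of problems (1) with $m$ constraints and any number of variables that satisfy the assumptions of Section 1 and have an optimal multiplier with $|u^*|_p\le R$. Define

$$E_p(s)=\inf_{\text{rules}}\ \sup_{\mathcal P_p(R)}\ \big[f^*-\varphi_k(u^{s+1})\big].$$

The rule may depend on $p$ and $R$. The supremum includes the choice of the minimizers.

**Theorem 2.** *Let $\psi$ be one of the functions (2), let $k,R>0$, and let $1\le p\le\infty$.*

(i) *For all $m,s\ge1$,*

$$E_p(s)\le C\,\frac{mR}{k\,s^{2-1/p}},$$

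*where $C=20+2/(p-1)$ if $p>1$, and $C=20+4\max\{0,\ln(m/s)\}$ if $p=1$.*

(ii) *Let $s\ge3$ and $m\ge2^{11}s^2$. For every multiplier rule there is a problem in $\mathcal P_p(R)$, with $C^\infty$ data and a strictly convex objective, for which*

$$f^*-\varphi_k(u^{s+1})\ge2^{-18}\frac{mR}{k\,s^{2-1/p}}.\tag{15}$$

(iii) *For the problem in (ii), let $\bar x$ be any point of the convex hull of $x^1,\dots,x^s$. Then either $f_0(\bar x)-f^*$ is at least the right side of (15), or the total constraint violation at $\bar x$ is at least $2^{-16}m/(ks^2)$.*

**Proof.** (i) Use (7) with $l=0$, $b=B\mathbf 1$, $B=Rs^{1/p}$ and $v=u^*$. The first term equals $20mR/(ks^{2-1/p})$. For $p=\infty$ the second term vanishes.

For finite $p$, note that $K(\zeta,B)\le\zeta\ln(\zeta/B)$ when $\zeta>B$. If $p>1$, this is at most $\zeta^pB^{1-p}/(2(p-1))$, so that

$$K_+(u^*,b)\le\frac{mR\,s^{-1+1/p}}{2(p-1)}.$$

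If $p=1$, then $u_i^*\le mR$, so that $K_+(u^*,b)\le mR\max\{0,\ln(m/s)\}$.

(ii) We first take $k=1$ and disregard $R$. The problem will be scaled at the end.

(a) *A family of problems.* Put

$$n=8s,\qquad Q=16n^2,\qquad q=\lfloor m/(2Q)\rfloor.$$

Since $2Q=2^{11}s^2$, we have $q\ge1$, $q\ge2^{-12}m/s^2$ and $nq\le m/(2s)$.

The variables are $x_0,x_1,\dots,x_n$, restricted to the affine space $x_1+\dots+x_n=1$, which we identify with $\mathbb R^n$. Let $\epsilon>0$ be small, depending only on $s$. Below, $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly in everything except $s$.

Choose a convex $C^\infty$ function $\chi$ with $\chi(\zeta)=0$ for $\zeta\le0$ and $\chi(\zeta)=\zeta-\epsilon$ for $\zeta\ge2\epsilon$. Then $0\le\chi'\le1$ and $\zeta-\epsilon\le\chi(\zeta)\le\zeta_+$. The objective is

$$f_0(x)=Q\big(x_0+\epsilon e^{-x_0/\epsilon}\big)+\sum_{j=1}^n\big(2jx_j+\epsilon e^{-x_j/\epsilon}\big).$$

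Given disjoint, possibly empty, index sets $I_1,\dots,I_n\subset\{1,\dots,m\}$, put

$$f_i(x)=\begin{cases}\frac1{2n}+x_0-\frac14\chi(x_j),&\text{if }i\in I_j,\\[1mm]\frac1{2n}+x_0,&\text{if }i\text{ belongs to no }I_j.\end{cases}$$

Indices of the second kind are called free. The objective is strictly convex and coercive, and the Slater condition holds for large $x_0$.

Let $v\ge0$, and write $v(I)=\sum_{i\in I}v_i$. If $x$ minimizes $L(\cdot,v)$, then for some number $\lambda$

$$\sum_iv_i=Q\big(1-e^{-x_0/\epsilon}\big),\qquad2j-e^{-x_j/\epsilon}+\tfrac14\chi'(x_j)\,v(I_j)=\lambda\quad(j=1,\dots,n).\tag{16}$$

Some $x_j$ with $j\ge1$ is positive, so $\lambda\ge1$. If $x_j<0$, then $e^{-x_j/\epsilon}=2j-\lambda\le2n$. Consequently

$$x_0\ge0,\qquad\sum_iv_i<Q,\qquad-o(1)\le x_j\le2\quad(j=1,\dots,n).\tag{17}$$

(b) *The solution when every $I_j$ has $q$ elements.* The constraints in one set $I_j$ are identical, so we can take $u^*$ constant on each set. It vanishes on the free indices, because $x_0^*\ge0$.

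If $u^*(I_j)>0$, then $\chi(x_j^*)\ge2/n$. Hence $x_j^*\ge2/n$ and $\chi'(x_j^*)=1$. This cannot hold for all $j$, since $x_1^*+\dots+x_n^*=1$. Equation (16) for an index with $u^*(I_j)=0$ gives $\lambda<2n$. It follows that

$$u^*(I_j)\le8n\quad(j=1,\dots,n),\qquad\sum_iu_i^*\le Q/2.$$

So $u^*$ has at most $m/s$ nonzero entries, each at most $8n/q\le2^{18}s^3/m$. Thus

$$|u^*|_p\le2^{18}s^{3-1/p}/m.\tag{18}$$

By (16), $x_0^*\le\epsilon\ln2$. Feasibility and (17) now give $-o(1)\le x_j^*\le2/n+o(1)$. Under the conditions $0\le x_j\le2/n$ and $\sum_{j\ge1}x_j=1$, the least value of $\sum_j2jx_j$ is $n/2+1$. Therefore

$$4s+1-o(1)\le f^*\le16s+o(1).\tag{19}$$

(c) *The choice of the sets.* Initially all sets are empty. Let $1\le t\le s+1$. When the rule selects $u^t$, let $I_t$ consist of $q$ currently free indices with the smallest values $u_i^t$.

Let $P_t$ be the problem with the sets $I_1,\dots,I_t$, the others being empty. Let $x^t$ and $\hat u^t$ be its MBF minimizer and updated multiplier for $u^t$. For $t\le s$ the rule receives $x^t$ and the germs of the constraints of $P_t$ at $x^t$. We claim that

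$$\hat u^t(I_t)\le4,\qquad x_j^t<0\quad\forall j>t.\tag{20}$$

The relations (16) and (17) hold for $(x^t,\hat u^t)$. At least $m/2$ indices are still free, so one of them, say $i'$, has $\hat u_{i'}^t\le2Q/m$. For $i\in I_t$ we have

$$u_i^t\le u_{i'}^t,\qquad f_{i'}(x^t)\ge0,\qquad f_i(x^t)\ge f_{i'}(x^t)-\tfrac12.$$

By (P3), $\hat u_i^t\le4\hat u_{i'}^t$. Hence $\hat u^t(I_t)\le8qQ/m\le4$.

Equation (16) for $j=t$ now gives $\lambda<2t+1$. For $j>t$ it gives $e^{-x_j^t/\epsilon}=2j-\lambda>1$. This proves (20).

Finally, choose the remaining sets $I_{s+2},\dots,I_n$ arbitrarily among the free indices, with $q$ elements each. Call the resulting problem $P$. By (20), the data of $P$ and $P_t$ coincide in a neighborhood of $x^t$. By strict convexity, $x^t$ is also the unique MBF minimizer of $P$ for $u^t$. So the rule, applied to $P$, receives exactly the answers above.

(d) *The error.* Let $\tilde x$ have $\tilde x_{s+1}=1$ and all other coordinates zero. Then $f_i(\tilde x)\ge-\frac14$ for $i\in I_{s+1}$, and $f_i(\tilde x)>0$ for the other constraints of $P$. By (3) and (20),

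$$\varphi_1(u^{s+1})\le d(\hat u^{s+1})\le L(\tilde x,\hat u^{s+1})\le2(s+1)+1+o(1).$$

Together with (19) and $s\ge3$, this gives

$$f^*-\varphi_1(u^{s+1})\ge2s-2-o(1)\ge s.$$

Now put $\gamma=2^{-18}mRs^{-3+1/p}$. Replace $f_0$ by $\gamma f_0/k$ and each constraint $f_i$ by $f_i/k$. The MBF of the new problem with parameter $k$ is $(\gamma/k)F(x,u/\gamma,1)$, so the construction applies to the vectors $u^t/\gamma$. The new problem has the optimal multiplier $\gamma u^*$ and belongs to $\mathcal P_p(R)$ by (18). Its error is at least $\gamma s/k$, which is (15).

(iii) We again work before scaling. If $\bar x_0\ge1/(16s)$, then $f_0(\bar x)\ge64s-o(1)$ by (17). So $f_0(\bar x)-f^*\ge s$ by (19).

Suppose that $\bar x_0<1/(16s)$. By (20), $\bar x_1+\dots+\bar x_s\ge1$. The total violation is therefore at least

$$q\sum_{j=1}^s\Big(\frac{\bar x_j-\epsilon}4-\frac1{2n}-\bar x_0\Big)\ge q\Big(\frac18-o(1)\Big)\ge\frac q{16}\ge2^{-16}\frac m{s^2}.$$

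Scaling gives the statement. □

**Remark 2.** For $p=\infty$, Theorem 2 shows that the estimate $20mB/(ks^2)$ has the right dependence on $m$, $B$, $k$ and $s$ in the stated range. For $p=2$ the best order is $s^{-3/2}$. For the quadratic augmented Lagrangian, a Euclidean bound on $u^*$ gives $s^{-2}$ [7].

## 6. Concluding remarks

The method also applies outside multiplier methods. Let $\phi$ be convex and differentiable on the positive orthant. Suppose that it is smooth relative to the entropy in the sense of [3, 10]:

$$\phi(v)\le\phi(u)+(\phi'(u),v-u)+K(v,u)\qquad\forall u,v>0.$$

In Step 2 replace $kf(x^t)$ by $\phi'(u^t)$, and in Step 4 put $W^t=V^t$. Let $h_t$ be the linearization of $\phi$ at $u^t$. Then (9) follows from the last inequality at $(v,u)=(w^t,u^t)$ and from $h_t\le\phi$. The rest of the proof of Theorem 1 gives

$$\phi(w^s)-\phi(v)\le\frac{20\Delta}{s^2}+\frac{4K_+(v,b)}s\qquad\forall v\ge l,\ v>0.$$

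If $\phi$ is continuous on the closed orthant, this extends to all $v\ge l$. So such functions can be minimized at the rate $O(s^{-2})$ once a componentwise upper bound on a minimizer is known. This is consistent with [1], because a box that contains the unit simplex has $\Delta\ge m$ for $m\ge2$.

All our estimates count exact minimizations of the MBF. They do not bound the number of Newton steps inside these minimizations, which depends on the multipliers as well as on $k$. The lower bound is proved for deterministic rules and for $m\ge2^{11}s^2$. For $p=1$ a logarithmic factor separates the two bounds of Theorem 2, and we do not know the exact order.
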